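# Unlearning by Angle Contraction: A Short Proof of the RCAD Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

RCAD is a regularizer that lowers a model's confidence on adversarially displaced training points. The main theorem of Setlur, Eysenbach, Smith and Levine says that, in a Gaussian model, $O(\log(1/\epsilon))$ RCAD steps reduce the spurious weights of a linear classifier to norm $\epsilon$. We give a short, self-contained proof: a single one-dimensional estimate shows that the tangent of the angle to the optimal classifier contracts. The proof also improves the dependence of the sample size on $\epsilon$ from $\epsilon^{-4}$ to $\epsilon^{-2}\log(1/\epsilon)$. The original statement leaves its constants unspecified, and one of them needs care. We prove the theorem with separation constant $80c_0^2$, where $c_0$ is the constant in its margin hypothesis. We show that this order is necessary, so the statement is false if the separation constant is read as independent of $c_0$.

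## 1 Introduction

A classifier fitted to finitely many examples can put weight on features that are unrelated to the label. Setlur et al. [1] proposed to remove this weight by *reducing confidence along adversarial directions* (RCAD), and supported the method with a convergence theorem for linear classifiers.

Their argument has four stages. It applies a Rademacher margin bound to the initialization, writes the population objective in terms of the complementary error function, estimates two blocks of its gradient separately, and passes to finite samples by adapting a theorem of Chen et al. [2].

We observe that a normalized iterate is governed by the *ratio* of its spurious weight to its true weight, so the signs of the two gradient blocks are not needed. Up to sampling error, the gradient is a sum of three vectors:

- a multiple of the optimal classifier;
- a multiple of the current iterate, which only rescales it;
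- a covariance term.

It is enough to show that the first dominates the third.

The main contribution is a complete proof along these lines. Beyond elementary calculus and probability, it uses only Hoeffding's inequality and the size of a net of the sphere. A separate counterexample, which the proof does not use, shows how the constants of the theorem must be read.

## 2 Related Work

**Unlearning spurious features.** The data model, the exponential surrogate for entropy and the form of the guarantee come from the analysis of self-training by Chen et al. [2]. The RCAD objective and its theorem are from [1], and we know of no other proof of that theorem. Frei et al. [3] study normalized self-training in more general mixtures. We use no result of these papers.

**Angles as potentials.** Hardt and Price [4, Lemma 2.3] analyze the noisy power method by showing that a tangent contracts until it reaches the noise level. Our induction adapts their argument. Angles are also tracked for Gaussian mixtures by Xu et al. [5], for EM, and by Oymak and Gulcu [6], for self-training. The step specific to RCAD is the estimate in Lemma 3.

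**Gaussian expectations of gradients.** Reducing a Gaussian vector expectation to one dimension by regression and integration by parts is classical [7, 8]. It is also well known that differentiation and expectation need not commute for a discontinuous integrand [9, 10]. The RCAD integrand generally jumps at the margin. In contrast to [1], we therefore take the expectation of the sample gradient and never differentiate the population objective.

## 3 RCAD for Linear Classifiers

**Notation.** The label $y$ is uniform on $\{-1,1\}$. Given $y$, the input $x\in\mathbb R^{1+d}$ has law $\mathcal N(y\beta w^*,\Sigma)$, where
$$w^*=(1,0,\dots,0),\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\Sigma_2)\succ0 .$$
Thus $z=yx\sim\mathcal N(\beta w^*,\Sigma)$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\Sigma$. A classifier $w=(w_1,w_2)\in\mathbb R\times\mathbb R^d$ has margin $m=\langle w,z\rangle$. We write $\mathbb E_n$ for the average over $n$ independent samples, $\|\cdot\|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function.

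**The algorithm.** Fix a margin $\gamma>0$ and a step size $\alpha\ge\gamma$. RCAD moves $x$ by $\alpha$ times the input gradient of the loss $\max(0,\gamma-m)$. Points with $m\ge\gamma$ do not move. The objective and update of [1] are
$$M_n(w)=\mathbb E_n\exp\big(-\big|m-\alpha\|w\|^2\mathbf 1\{m<\gamma\}\big|\big),\qquad
w^{(t+1)}=\frac{w^{(t)}+\eta\nabla M_n(w^{(t)})}{\|w^{(t)}+\eta\nabla M_n(w^{(t)})\|}.$$
As in [1, Appendix A], projection means renormalization and all iterates are unit vectors. A sample with $m=\gamma$ is differentiated on its unperturbed branch.

The initialization must be *feasible*, meaning $\mathbb E_n\mathbf 1\{m<\gamma\}\le\rho/2$. Here $\rho\le1/2$ is the error level of a classifier that does at least as well as guessing. The initialization may depend on the sample, as the empirical risk minimizer used in [1] does.

**The gradient.** Define
$$h(m)=\begin{cases}e^{m-\alpha},&m<\gamma,\\-e^{-m},&m\ge\gamma.\end{cases}$$
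Then $|h|\le1$, and $h$ is 1-Lipschitz on each side of $\gamma$. Differentiating the two branches at a unit vector $w$ gives
$$\nabla M_n(w)=\mathbb E_n[h(m)z]-rw,\qquad r=2\alpha\,\mathbb E_n\big[e^{m-\alpha}\mathbf 1\{m<\gamma\}\big]\in[0,2\alpha].\tag{1}$$
The margin is Gaussian with mean $\mu=\beta w_1$ and variance $s^2=w^\top\Sigma w\in[\lambda,\Lambda]$. Since $\mathbb E[z\mid m]=\beta w^*+(m-\mu)\Sigma w/s^2$, we have
$$\mathbb E[h(m)z]=A\,w^*+b\,\Sigma w,\qquad A=\beta\,\mathbb E h(m),\qquad b=\frac{\mathbb E[h(m)(m-\mu)]}{s^2}.\tag{2}$$
The coefficient $A=A(w)$ is continuous in $w$, because it integrates a bounded function against a nondegenerate Gaussian density.

## 4 Analysis: Why Does RCAD Converge?

**Setup.** The theorem in [1, Section 5] assumes, for some $c_0,K>0$, that
$$\beta=\Omega(\Lambda),\qquad \beta\gtrsim\alpha\gtrsim\max(\gamma,\Lambda),\qquad \gamma+c_0\lambda\ge\beta,$$
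and that
$$n\gtrsim\frac{\beta^2+\Lambda\log(1/\delta)+\operatorname{tr}\Sigma}{\gamma^2\operatorname{erfc}\big(K\alpha/\sqrt{2\lambda}\big)^2}+\frac{\log(1/\delta)}{\epsilon^4}.\tag{3}$$
Increasing $c_0$ preserves the margin hypothesis, so take $c_0\ge1$. We use the following explicit constants:
$$\beta\ge80c_0^2\Lambda,\qquad \beta\ge\alpha\ge\gamma,\qquad \gamma+c_0\lambda\ge\beta.\tag{H}$$
The condition $\alpha\ge\Lambda$ then holds automatically.

The separation constant depends on $c_0$ in the original proof too, where $\beta$ has to absorb a term $c_0\sigma_1^2/\sqrt\lambda$ [1, Appendix A.3.1]. As in [1, Appendix A.4], the constants in the sample size and iteration count may depend on the *model* $(d,\Sigma,\alpha,\beta,\gamma)$, but not on $\epsilon$ or $\delta$.

All randomness enters through one event. Let $\mathcal E(\Delta)$ be the event that, for every unit vector $w$,
$$\|(\mathbb E_n-\mathbb E)[h(m)z]\|\le\Delta\qquad\text{and}\qquad|(\mathbb E_n-\mathbb E)\mathbf 1\{m<\gamma\}|\le\Delta .$$

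**Lemma 1 (consequences of feasibility).** *Assume (H) and $\mathcal E(1/20)$. If a unit vector $w$ is feasible, then $\|w_2\|\le w_1$ and $\lambda\ge1/(4c_0^2)$.*

**Theorem 2 (convergence to $w^*$).** *Assume (H). There are constants $C,A_0>0$, depending only on the model, with the following property. Let $\epsilon\in(0,1)$, $\delta\in(0,1/2]$ and*
$$n\ge C\epsilon^{-2}\log\frac1{\epsilon\delta}.\tag{4}$$
*With probability at least $1-\delta$, for every feasible $w^{(0)}$, every $\eta\in(0,\frac1{2\alpha}]$ and every $T\ge\big(3+\frac5{\eta A_0}\big)\log\frac1\epsilon$,*
$$w_1^{(T)}\ge\sqrt{1-\epsilon^2}\qquad\text{and}\qquad\|w_2^{(T)}\|\le\epsilon .$$
*In particular, the sample size (3) suffices. This holds for every $K$ if its hidden constant depends on the model, and for all sufficiently large $K$ if its hidden constant is 1.*

The theorem rests on one inequality, which says that the signal term in (2) is at least five times the covariance term.

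**Lemma 3 (the signal dominates).** *Assume (H) and $\lambda\ge1/(4c_0^2)$. For every unit vector $w$, we have $A>0$ and $|b|\Lambda\le A/5$.*

Appendix A proves all three statements. The hypotheses can be met: take $\Sigma=I$, $c_0=2$, $(\gamma,\alpha,\beta)=(318,319,320)$ and $\rho=1/2$. On $\mathcal E(1/20)$, every unit vector with $w_1\ge319/320$ is then feasible, since $\Phi(-1)<1/5$.

**Can the separation constant be independent of $c_0$?** Condition (H) forces $\alpha$ and $\gamma$ to be relatively close to $\beta$. A restriction of this kind is necessary.

**Proposition 4 (failure when the margin is too small).** *Let $d\ge1$, $\Sigma=I$, $0<\gamma\le\alpha\le\beta$, $(\beta-\gamma)^2\ge6\beta$ and $\rho>2\Phi(\gamma-\beta)$. There are $\epsilon_0,\eta_0>0$ and a unit vector $w^{(0)}$ such that, with probability tending to 1 as $n\to\infty$, the vector $w^{(0)}$ is feasible and $\|w_2^{(t)}\|\ge\epsilon_0$ for all $t$ and all $\eta\in(0,\eta_0]$.*

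For $c_0>6$, the choice $\beta=c_0^2/6$, $\gamma=\beta-c_0$ shows that $80c_0^2$ cannot be replaced by $c_0^2/6$. The choice $(\gamma,\alpha,\beta)=(1,R,R^2)$, with $R$ large, shows that no hidden constants independent of $c_0$ can work.

The proof in [1] passes through the inequality $\beta w_1\ge K\alpha$ for large $K$. When $\Sigma=I$, Proposition 4 applies as soon as $\beta\ge\max(2\alpha,24)$. Convergence from every feasible initialization is therefore false in that regime, and our proof avoids this inequality.

## 5 Conclusion

The RCAD convergence theorem follows from comparing two scalar Gaussian expectations and contracting a tangent. The argument also determines the required dependence on $c_0$ up to an absolute factor. It remains limited to Gaussian data and normalized linear classifiers. We have not optimized $C$ or $A_0$, and the latter can be very small.

## Appendix Outline

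A. Proofs for Section 4.

B. RCAD Can Fail When the Margin Is Too Small.

## A Proofs for Section 4

**Proof outline.** A routine net argument shows that $\mathcal E(\Delta)$ is likely, and everything after it is deterministic. Lemma 1 starts the induction, and Lemma 3 supplies the contraction.

### A.1 Technical Lemmas

We use two textbook facts [11, Sections 4.2 and 2.6].

- **Nets.** For $u\in(0,1)$, the unit sphere of $\mathbb R^{d+1}$ has a $u$-net of at most $(3/u)^{d+1}$ unit vectors.
- **Sub-Gaussian Hoeffding inequality.** There is $c>0$, depending only on the Gaussian law of $z$, such that every measurable $f$ with $|f(z)|\le3(1+\|z\|)$ satisfies $\Pr(|(\mathbb E_n-\mathbb E)f|>u)\le2e^{-cnu^2}$ for all $u>0$.

**Lemma 5 (sampling error).** *There is a model constant $C_1$ such that, for $\Delta,\delta\in(0,1/2]$ and $n\ge C_1\Delta^{-2}\log\frac1{\Delta\delta}$, the event $\mathcal E(\Delta)$ has probability at least $1-\delta$.*

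*Proof.* Put $F_w(z)=(h(m)z,\ \mathbf 1\{m<\gamma\})$. For $\zeta\in(0,1)$, take a $\zeta^2$-net $N$ as above. For $v\in N$, let
$$S_v=\{z:\ \|z\|>1/\zeta\ \text{ or }\ |\langle v,z\rangle-\gamma|\le\zeta\}.$$
Suppose $\|w-v\|\le\zeta^2$. Outside $S_v$, the margins of $w$ and $v$ differ by at most $\zeta$ and lie on the same side of $\gamma$. Hence, for all $z$,
$$\|F_w(z)-F_v(z)\|\le B_v(z):=(1+\|z\|)\big(\zeta+2\cdot\mathbf 1\{z\in S_v\}\big).$$
Markov's inequality and the bound on the Gaussian density give $\Pr(S_v)\le\zeta(\mathbb E\|z\|+\lambda^{-1/2})$. By Cauchy–Schwarz, $\mathbb EB_v=O(\sqrt\zeta)$ uniformly in $v$. Choose $\zeta$ to be a small constant multiple of $\Delta^2$, so that $\mathbb EB_v\le\Delta/4$.

Apply Hoeffding's inequality to $B_v$ and to each coordinate of $F_v$. Since $\log|N|=O(\log(1/\Delta))$, a union bound shows that, with probability at least $1-\delta$,
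$$\|(\mathbb E_n-\mathbb E)F_v\|\le\Delta/4\quad\text{and}\quad\mathbb E_nB_v\le\Delta/2\qquad\text{for all }v\in N.$$
For any unit $w$ and its nearest net point $v$, we then have $\|(\mathbb E_n-\mathbb E)F_w\|\le\Delta/4+\mathbb E_nB_v+\mathbb EB_v\le\Delta$. ∎

### A.2 Proof of Lemma 1

Feasibility gives $\Pr(m<\gamma)\le\frac14+\frac1{20}<\Phi(-\frac12)$. Therefore
$$\sqrt\lambda/2\le s/2\le\beta w_1-\gamma\le c_0\lambda .$$
The outer terms give $\lambda\ge1/(4c_0^2)$. Also $w_1\ge\gamma/\beta\ge1-c_0\lambda/\beta\ge79/80$, so $\|w_2\|\le w_1$. ∎

### A.3 Proof of Lemma 3

Let $p$ be the density of $m$, and put
$$P=\mathbb E[e^{m-\alpha}\mathbf 1\{m<\gamma\}],\qquad Q=\mathbb E[e^{-m}\mathbf 1\{m\ge\gamma\}].$$
By definition $b=-\int hp'$. Integrating by parts on each side of $\gamma$ gives the second of the identities
$$A=\beta(P-Q),\qquad b=P+Q-(e^{\gamma-\alpha}+e^{-\gamma})\,p(\gamma).\tag{5}$$

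Write $p(\gamma\pm u)=p(\gamma)\exp\big(\pm\kappa u-\frac{u^2}{2s^2}\big)$, where $\kappa=(\mu-\gamma)/s^2\le c_0$ by (H). Since $s^2\ge1/(4c_0^2)$, we have $u+\kappa u+\frac{u^2}{2s^2}\le3c_0u$ for $0\le u\le\frac1{2c_0}$. Thus
$$P\ge e^{\gamma-\alpha}p(\gamma)\int_0^{1/(2c_0)}e^{-3c_0u}\,du\ge\frac{e^{\gamma-\alpha}p(\gamma)}{4c_0}.\tag{6}$$
Since $2c_0u-\frac{u^2}{2\Lambda}\le2c_0^2\Lambda$ for all $u$,
$$Q\le e^{-\gamma}p(\gamma)\int_0^\infty e^{c_0u-u^2/(2\Lambda)}\,du\le\frac{e^{-\gamma+2c_0^2\Lambda}\,p(\gamma)}{c_0}.$$
By (H), $2\gamma-\alpha\ge\beta-2c_0\lambda\ge78c_0^2\Lambda$. Hence $Q/P\le4e^{-76c_0^2\Lambda}\le4e^{-19}<1/2$, and $A\ge\beta P/2>0$.

Finally, (5) writes $b$ as a difference of two nonnegative numbers. The first, $P+Q$, is at most $2P$. The second is at most $2e^{\gamma-\alpha}p(\gamma)\le8c_0P$, by $\alpha\le2\gamma$ and (6). So
$$|b|\Lambda\le8c_0\Lambda P\le\beta P/10\le A/5.\qquad∎$$

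### A.4 Proof of Theorem 2

If $\lambda<1/(4c_0^2)$, then Lemma 1 shows that no initialization is feasible on $\mathcal E(1/20)$, and the claim follows from Lemma 5. Otherwise Lemma 3 applies, and $A_0=\min_{\|w\|=1}A(w)$ is positive by compactness. We work on $\mathcal E(\Delta)$ with $\Delta=\epsilon\min(1/20,A_0/5)$. By Lemma 5, this event has probability at least $1-\delta$ under (4), for a suitable $C$.

**One step.** Let $w$ be a unit vector with $w_1>0$. Put $\tau(w)=\|w_2\|/w_1$ and $\bar\tau=\max(\tau(w),\epsilon)$. By (1) and (2), the update before normalization is
$$\tilde w=qw+\eta\,(Aw^*+b\,\Sigma w+\xi),\qquad q=1-\eta r\in[0,1],\qquad\|\xi\|\le A\epsilon/5 .$$
Lemma 3, the block form of $\Sigma$, and the bounds $\|w_2\|\le\bar\tau w_1\le\bar\tau$ give
$$\tilde w_1\ge qw_1+\tfrac35\eta A>0,\qquad\|\tilde w_2\|\le\bar\tau\big(qw_1+\tfrac25\eta A\big).$$
Dividing, and using $qw_1\le1$ and $A\ge A_0$, we get
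$$\tau(\tilde w)\le\theta\max(\tau(w),\epsilon),\qquad\theta=1-\frac{\eta A_0}{5+3\eta A_0}.$$

**Iteration.** Normalization does not change $\tau$. By Lemma 1, $w_1^{(0)}>0$ and $\tau(w^{(0)})\le1$. Induction gives $w_1^{(T)}>0$ and $\tau(w^{(T)})\le\max(\theta^T,\epsilon)$. For the stated $T$ we have $\theta^T\le\epsilon$. Hence $\|w_2^{(T)}\|\le\epsilon$ and $w_1^{(T)}\ge\sqrt{1-\epsilon^2}$.

**The sample size (3).** Put $\ell=\log(1/\delta)>1/2$. Then $\log\frac1{\epsilon\delta}\le\ell+\frac1\epsilon-1\le2\ell/\epsilon$, so $n\ge2C\ell\epsilon^{-3}$ implies (4). Thus (3) with hidden constant $2C$ suffices for every $K$.

The right side of (3) is also at least
$$\ell(D_K+\epsilon^{-4})\ge\ell D_K^{1/4}\epsilon^{-3},\qquad D_K=\frac{\Lambda}{\gamma^2\operatorname{erfc}(K\alpha/\sqrt{2\lambda})^2}.$$
Since $D_K\to\infty$ as $K\to\infty$, hidden constant 1 suffices for all large $K$. ∎

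## B RCAD Can Fail When the Margin Is Too Small

*Proof of Proposition 4.* The hypotheses imply $\beta>6$ and $\beta-\gamma>6$.

**The signal term points away from both poles.** At $w=\pm w^*$, the margin has law $\mathcal N(\pm\beta,1)$. It falls on the opposite side of $\gamma$ from its mean with probability at most $e^{-(\beta-\gamma)^2/2}\le e^{-3\beta}$.

With probability greater than $1/3$, we have $\pm m\in[\beta-1,\beta]$. In that case $m$ is on the same side of $\gamma$ as its mean, and $|h(m)|\ge e^{-2\beta}$. Since $|h|\le1$ and $e^{-2\beta}/3>e^{-3\beta}$, the side containing the mean determines the sign of $\mathbb Eh(m)$. Thus
$$A(w^*)<0<A(-w^*).$$
By continuity and compactness, there are $0<c<c'<1$ and $\nu>0$ such that $\Phi(\gamma-\beta c')<\rho/2$ and, for unit vectors $w$,
$$\operatorname{sign}(w_1)\,A(w)\,(1-w_1^2)\le-\nu\qquad\text{whenever }c\le|w_1|\le c'.$$

**The iterates cannot cross this band.** Work on $\mathcal E(\nu/2)$, whose probability tends to 1 by Lemma 5. On this event, $\|\nabla M_n\|$ is bounded on the sphere by a model constant. The next iterate is therefore
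$$w^+=w+\eta(I-ww^\top)\nabla M_n(w)+O(\eta^2),$$
uniformly in $w$ and in the sample. Since $\Sigma=I$, the projection removes both $rw$ and $b\Sigma w$. It follows that
$$\big|w_1^+-w_1-\eta A(w)(1-w_1^2)\big|\le\eta\nu/2+O(\eta^2).$$
For all sufficiently small $\eta$, every step changes $w_1$ by less than $\min(c,c'-c)$, and every step from the band $c\le|w_1|\le c'$ decreases $|w_1|$. So the set $\{|w_1|\le c'\}$ is invariant.

Fix a unit vector $w^{(0)}$ with $w_1^{(0)}=c'$. It has $\Pr(m<\gamma)=\Phi(\gamma-\beta c')<\rho/2$, so by the law of large numbers it is feasible with probability tending to 1. Its iterates satisfy $\|w_2^{(t)}\|\ge\epsilon_0:=\sqrt{1-c'^2}$ for all $t$. ∎
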